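# A SHORT CONVERGENCE PROOF FOR AN EXTERIOR POINT ALGORITHM FOR NEAREST POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The exterior point algorithm of Al-Sultan and Murty approximates the nearest point in a simplicial cone by taking one Newton step on a quartic penalty function after each reduction of the penalty parameter. We give a short proof that all its iterates meet a prescribed gradient tolerance, provided the initial parameter and the reduction factor exceed explicit thresholds. The proof rests on the observation that a Newton step never leaves one fixed ball, whatever the penalty parameter. The original reduction factor is covered, and so is the original initial parameter when the tolerance is small enough. An example shows that the original initial parameter can fail for larger tolerances.

**Key words:** Nearest point problem, simplicial cone, exterior penalty method, Newton step.

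**Abbreviated title:** A Short Convergence Proof

## 1 Introduction

We study the *nearest point problem* for a simplicial cone: given a nonsingular matrix $Q$ of order $n$ and $q\in\mathbf R^n$, find the point of $\mathrm{Pos}(Q)=\{Q\lambda:\lambda\ge0\}$ closest to $q$. Al-Sultan and Murty [1] proposed an exterior penalty algorithm for it which takes a single Newton step for each value of the penalty parameter. Ben-Daya and Al-Sultan [2] carried the approach over to convex quadratic programs. The scheme belongs to the family of Newton continuation methods (see [5, Section 10.4]), as do the short step barrier methods [6].

The main theorem of [1] says that, for a suitable constant reduction factor, the gradient of the penalized objective stays within a prescribed tolerance until the penalty parameter reaches its target. The proof there first constructs the path of exact minimizers, using the implicit function theorem and the convergence theory of classical penalty methods. It then bounds an envelope around this path, estimates the effect of changing the parameter, bounds the next iterate, and ends with a Taylor estimate and an induction.

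We replace everything before the Taylor estimate by one inequality, used twice. Because the penalty is homogeneous, the Newton step can be written in terms of a linear map that does not increase $\|Qv\|$. This confines the iterates to a fixed ball and also bounds the step length. No path and no penalty theory are needed. The whole proof consists of Lemma 1 and a short induction.

The statement in [1] needs one correction: its initial penalty parameter can be too small when the tolerance is large. Section 3 gives an example, and shows that our theorem contains the result of [1] once this is corrected. All references to formulas and theorems of [1] are to the technical report version.

Vectors, including gradients, are columns. The symbol $\|\cdot\|$ stands for the Euclidean norm and the matrix norm it induces. The smallest eigenvalue of $Q^TQ$ is $\sigma>0$, so that $\|Qv\|\ge\sqrt\sigma\,\|v\|$ for all $v$. A function of one variable is applied to a vector componentwise. Superscripts on $\lambda$ enumerate vectors.

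## 2 Convergence When the Cone is Simplicial and the Penalty is Quartic

The problem is to

$$\text{minimize } \|q-Q\lambda\|^2\quad\text{subject to }\lambda\ge0. \tag{1}$$

Let $\lambda^0=Q^{-1}q$. If $\lambda^0\ge0$ it solves (1), so we assume $q\notin\mathrm{Pos}(Q)$ throughout. For $\mu>0$, the composite function and its gradient in $\lambda$ are

$$f(\lambda,\mu)=\|q-Q\lambda\|^2+\frac1\mu\sum_{j=1}^n(\min\{\lambda_j,0\})^4,\qquad g(\lambda,\mu)=2Q^TQ(\lambda-\lambda^0)+\frac1\mu\,p(\lambda),$$

where $p(t)=4(\min\{t,0\})^3$. The function $p$ is twice continuously differentiable, and

$$p'(t)\ge0,\qquad t\,p'(t)=3p(t),\qquad |p''(t)|\le24|t|. \tag{2}$$

### The Newton Step

Let $0<\rho\le1$. The step from $(\lambda,\mu)$ produces

$$\bar\mu=\rho\mu,\qquad \bar\lambda=\lambda+d,\qquad\text{where } Hd=-g(\lambda,\bar\mu). \tag{3}$$

Here $H=2Q^TQ+D$ is the Hessian of $f(\cdot,\bar\mu)$ at $\lambda$, with $D=\mathrm{diag}(p'(\lambda_1),\dots,p'(\lambda_n))/\bar\mu$. Since $D$ is positive semidefinite, $H$ is invertible and $\|H^{-1}\|\le1/(2\sigma)$.

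### Convergence Results

Define

$$\mathbf B=\{\lambda:\|Q\lambda-q\|\le\|q\|\},\qquad R=\frac{2\|q\|}{\sqrt\sigma},\qquad b=\frac{2\sigma R}{3},\qquad c=\frac{\sigma^2}{6R}.$$

Every $\lambda\in\mathbf B$ satisfies $\|\lambda\|\le\|Q\lambda\|/\sqrt\sigma\le R$.

**Lemma 1:** If $\lambda\in\mathbf B$, $\mu>0$ and $0<\rho\le1$, then the step (3) gives $\bar\lambda\in\mathbf B$ and

$$\|g(\bar\lambda,\bar\mu)\|\le\frac{\big(\|g(\lambda,\mu)\|+(1-\rho)b\big)^2}{2c\bar\mu}. \tag{4}$$

**Proof:** Let $T=H^{-1}D$. If $y=Tv$, then $2Q^TQy=D(v-y)$. Multiplying by $(v-y)^T$ gives $(Qv-Qy)^TQy\ge0$. By the Cauchy–Schwarz inequality,

$$\|QTv\|\le\|Qv\|\quad\text{for all }v. \tag{5}$$

By (2), $p(\lambda)/\bar\mu=\frac13D\lambda$. Hence

$$g(\lambda,\bar\mu)=H(\lambda-\lambda^0)-D\big(\tfrac23\lambda-\lambda^0\big)=g(\lambda,\mu)+\tfrac{1-\rho}{3}D\lambda .$$

Applying $H^{-1}$ gives two formulas for the step:

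$$\bar\lambda-\lambda^0=T\big(\tfrac23\lambda-\lambda^0\big),\qquad d=-H^{-1}g(\lambda,\mu)-\tfrac{1-\rho}{3}T\lambda .$$

The first formula and (5) show that $\bar\lambda\in\mathbf B$, since

$$\|Q\bar\lambda-q\|\le\|\tfrac23Q\lambda-q\|\le\tfrac23\|Q\lambda-q\|+\tfrac13\|q\|\le\|q\|.$$

Also by (5), $\|T\lambda\|\le\|Q\lambda\|/\sqrt\sigma\le R$. So the second formula gives

$$2\sigma\|d\|\le\|g(\lambda,\mu)\|+(1-\rho)b. \tag{6}$$

Finally, $g(\bar\lambda,\bar\mu)=g(\bar\lambda,\bar\mu)-g(\lambda,\bar\mu)-Hd$ has $j$th component $\big(p(\bar\lambda_j)-p(\lambda_j)-p'(\lambda_j)d_j\big)/\bar\mu$. As $\lambda_j,\bar\lambda_j\in[-R,R]$, Taylor's theorem and (2) bound its absolute value by $12Rd_j^2/\bar\mu$. Summing over $j$ gives $\|g(\bar\lambda,\bar\mu)\|\le12R\|d\|^2/\bar\mu$, and (6) turns this into (4). ∎

### The Algorithm

Let $\hat\epsilon>0$ be the tolerance, and $\mu_*>0$ the value to which the penalty parameter is to be reduced.

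**Initialization** Choose $\mu_0>\mu_*$ and $0<\rho<1$. Start from $(\lambda^0,\mu_0)$.

**General Step** Obtain $(\lambda^{k+1},\mu_{k+1})$ from $(\lambda^k,\mu_k)$ by (3). Stop if $\mu_{k+1}\le\mu_*$, and otherwise repeat.

Put $C=\|p(\lambda^0)\|$, so that $\|g(\lambda^0,\mu)\|=C/\mu$. Put $\epsilon(\mu)=\min\{\hat\epsilon,c\mu\}$. We can now prove the main theorem.

**Theorem 1:** Suppose that

$$\mu_0\ge\max\Big\{\frac{C}{\hat\epsilon},\sqrt{\frac Cc}\Big\}\qquad\text{and}\qquad\frac{b+\epsilon(\mu_*)}{b+\sqrt2\,\epsilon(\mu_*)}\le\rho<1. \tag{7}$$

Then the algorithm stops after $\lceil(\log\mu_*-\log\mu_0)/\log\rho\rceil$ steps, and every pair it generates, including the last, satisfies

$$\|g(\lambda^k,\mu_k)\|\le\epsilon(\mu_k)\le\hat\epsilon .$$

**Proof:** The number of steps follows from $\mu_k=\rho^k\mu_0$. Since $\lambda^0\in\mathbf B$, Lemma 1 puts every $\lambda^k$ in $\mathbf B$.

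Write $\epsilon_k=\epsilon(\mu_k)$. The condition on $\mu_0$ says that $\|g(\lambda^0,\mu_0)\|\le\epsilon_0$. The condition on $\rho$ says that $0<(1-\rho)b\le(\sqrt2\rho-1)\,\epsilon(\mu_*)$. If $\mu_k>\mu_*$ and $\|g(\lambda^k,\mu_k)\|\le\epsilon_k$, then $\epsilon(\mu_*)\le\epsilon_k$, and (4) gives

$$\|g(\lambda^{k+1},\mu_{k+1})\|\le\frac{(\sqrt2\rho\,\epsilon_k)^2}{2c\rho\mu_k}=\rho\epsilon_k\cdot\frac{\epsilon_k}{c\mu_k}\le\rho\epsilon_k\le\epsilon_{k+1}.$$

The result follows by induction. ∎

### Distance to the Optimum

That a small gradient at a small $\mu$ means closeness to the solution is obtained in [1] from classical penalty theory. It too has a direct proof.

**Theorem 2:** Let $\lambda^*$ solve (1). For all $\lambda\in\mathbf R^n$ and $\mu>0$,

$$\|\lambda-\lambda^*\|\le\frac{\|g(\lambda,\mu)\|}{2\sigma}+\Big(1+\frac{\|Q\|^2}{\sigma}\Big)\sqrt n\,\Big(\frac{\mu\|Q\|\,\|q\|}{2}\Big)^{1/3}.$$

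**Proof:** Let $s=2Q^T(Q\lambda^*-q)$. The optimality conditions for (1) are $s\ge0$, $\lambda^*\ge0$ and $s_j\lambda_j^*=0$ for all $j$. Put $w_j=(\mu s_j/4)^{1/3}$ and $z=\lambda^*-w$. Then $p(z)=-\mu s$, so $g(z,\mu)=-2Q^TQw$.

Since $p$ is nondecreasing, $(\lambda-z)^T(g(\lambda,\mu)-g(z,\mu))\ge2\sigma\|\lambda-z\|^2$. Hence

$$2\sigma\|\lambda-z\|\le\|g(\lambda,\mu)\|+2\|Q\|^2\|w\|.$$

Now use $\|\lambda-\lambda^*\|\le\|\lambda-z\|+\|w\|$ and $s_j\le2\|Q\|\,\|q\|$. The last bound holds because $0$ is feasible for (1), so that $\|Q\lambda^*-q\|\le\|q\|$. ∎

Under (7), the final pair has $\mu_k\le\mu_*$ and $\|g(\lambda^k,\mu_k)\|\le c\mu_*$. So the final point is within $O(\mu_*^{1/3})$ of $\lambda^*$ as $\mu_*\to0$, with a constant depending only on $Q$ and $q$.

## 3 Comparison with the Original Parameters

Given a tolerance $\hat\epsilon$ and a target $\hat\mu$, the choice in [1] is $\mu_0=C/\hat\epsilon$. A number $\gamma$ is taken which bounds $\|\lambda\|$ on the envelope, so in particular $\gamma\ge\|\lambda^0\|$. The other parameters, given in formula (13) of [1], can be written as

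$$\beta=2\|Q^Tq\|+2\|Q^TQ\|\gamma,\qquad\Gamma=\gamma+\frac{\beta+2\hat\epsilon}{2\sigma},$$

$$\epsilon^*=\min\Big\{\hat\epsilon,\frac{\sigma^2\hat\mu}{6\Gamma}\Big\},\qquad\mu_*=\frac{6\Gamma\epsilon^*}{\sigma^2}\le\hat\mu,\qquad\rho^*=\frac{\beta+\epsilon^*}{\beta+\sqrt2\,\epsilon^*}.$$

That formula prints the denominator in $\Gamma$ as $2\sigma^2$. We read it as $2\sigma$, as in the proof of Theorem 3 of [1], from which it comes.

**Corollary 1:** Take any $\gamma\ge\|\lambda^0\|$, and run the algorithm with this $\mu_*$, with $\rho=\rho^*$, and with $\mu_0>\mu_*$.

(i) If $\mu_0\ge\max\{C/\hat\epsilon,\sqrt{C/c}\}$, every pair satisfies $\|g(\lambda^k,\mu_k)\|\le\hat\epsilon$. The original value $\mu_0=C/\hat\epsilon$ qualifies whenever $\hat\epsilon\le\sqrt{cC}$.

(ii) If $\|g(\lambda^0,\mu_0)\|\le\epsilon^*$, every pair satisfies $\|g(\lambda^k,\mu_k)\|\le\epsilon^*$.

**Proof:** We have $\|Q^TQ\|\gamma\ge\|Q^TQ\lambda^0\|=\|Q^Tq\|\ge\sqrt\sigma\|q\|$, so $\beta\ge2\sigma R$. Therefore $\beta\ge b$ and $\Gamma\ge R$. The latter gives $\epsilon^*\le c\mu_*$, and so $\epsilon^*\le\epsilon(\mu_*)$.

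Since $(x+1)/(x+\sqrt2)$ increases with $x>0$ and $\beta/\epsilon^*\ge b/\epsilon(\mu_*)$, the factor $\rho^*$ satisfies (7). Theorem 1 gives (i). For (ii), apply Theorem 1 with $\epsilon^*$ in place of $\hat\epsilon$, noting that $\min\{\epsilon^*,c\mu\}=\epsilon^*$ for $\mu\ge\mu_*$. ∎

The induction in [1] assumes the bound $\hat\epsilon$, but continues its calculation with $\epsilon^*$, which may be smaller. That calculation therefore addresses (ii). The following example shows that the assertion for $\mu_0=C/\hat\epsilon$ and arbitrary $\hat\epsilon$ is false, for every reduction factor.

**Example:** Let

$$Q=\begin{pmatrix}1&0\\5&1\end{pmatrix},\qquad q=\begin{pmatrix}-1\\-5\end{pmatrix},\qquad\hat\epsilon=1.$$

Then $\lambda^0=(-1,0)^T$ and $\mu_0=C/\hat\epsilon=4$. Take any $0<\rho<1$, so that $\mu_1<4$. Since $Q^TQ(1,-5)^T=(1,0)^T$, the first step is $d=\tau(1,-5)^T$ with $\tau=2/(\mu_1+6)>1/5$. The second component of $g(\lambda^1,\mu_1)$ is $-4(5\tau)^3/\mu_1<-1$. Thus $\|g(\lambda^1,\mu_1)\|>\hat\epsilon$.

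A one-step quadratic estimate like Theorem 3 of [1] also follows from our argument. The proof of Lemma 1 is unchanged if the radius $\|q\|$ in $\mathbf B$ and in $R$ is replaced by any larger number. Take the radius $\|q\|+\|Q\|\gamma$, and apply the lemma at $(\lambda,\bar\mu)$ with $\rho=1$. This gives $\|g(\bar\lambda,\bar\mu)\|\le3R\,\|g(\lambda,\bar\mu)\|^2/(\sigma^2\bar\mu)$ whenever $\|\lambda\|\le\gamma$.

## 4 The Algorithm with the Cubic Penalty

The penalty $\sum_j(\max\{0,-\lambda_j\})^3$ is tested computationally in [1], but is not covered by the proof there. For it, $p(t)=-3(\min\{t,0\})^2$. Thus $p'\ge0$, $tp'(t)=2p(t)$, and $p'$ is Lipschitz with constant $6$.

In the proof of Lemma 1, the fractions $\frac13$ and $\frac23$ both become $\frac12$, and the Taylor remainder is at most $3d_j^2/\bar\mu$. So Lemma 1 and Theorem 1 hold for this penalty with $b=\sigma R$ and $c=2\sigma^2/3$. We make no claim for the quadratic penalty or for nonsimplicial cones.

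## 5 Acknowledgements

The algorithm, the Taylor estimate and the form of the reduction factor are due to Al-Sultan and Murty [1]. The closing induction is the usual one for path following [5, 6]. The use of homogeneity to rewrite a Newton step as a weighted least squares solution comes from $L_p$ approximation [3, 4]. A scalar version of our first formula for the step, with an invariant interval, appears in [7, Section 2.4.1]. Inequality (5) is the familiar nonexpansiveness of the identity minus a resolvent. The contribution here is to combine these into the invariance of $\mathbf B$ and the step bound (6).
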